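# A Smoothing Newton Method for Linear Second-Order Cone Complementarity Problems with the Cartesian P-Property: Doubly Logarithmic Dependence on Accuracy and Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear complementarity problems on a product of $m$ second-order cones. The data are normalized, and the matrix has the Cartesian P-property with a known modulus $\rho$. It need not be monotone. Put $\ell=\log_2\log_2(4/(\rho\varepsilon))$. We show that, in exact arithmetic, a smoothing Newton method finds the solution to accuracy $\varepsilon$ with $(2m)^{O(m)}\ell^{2m}$ linear systems, whatever the dimensions of the cones. The count drops to $2m\ell+O(m\log 2m)$ if the method is given $2m$ scalars, to a relative accuracy depending only on $m$, and a suitable order in which to correct them. Consequently, for integer Cartesian $P_0$ problems with a unique solution, linear inequalities in the solution can be decided exactly in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. Without the uniqueness promise, already solvability is $\exists\mathbb R$-hard.

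## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear second-order cone complementarity problem (SOCCP) asks for a vector $x$ with

$$x\in\mathcal K,\qquad y=Mx+q\in\mathcal K,\qquad \langle x,y\rangle=0. \tag{1.1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ and $\mathcal K^{k}=\{(s,w)\in R\times R^{k-1}:\|w\|\le s\}$. We write $x=(x^1,\dots,x^m)$ accordingly. Except in Section 5.3 and the appendices, we assume the Cartesian P-property in the normalized form

$$\|M\|\le1,\qquad \|q\|\le 1,\qquad \max_i\,\langle x^i,(Mx)^i\rangle\ge\rho\|x\|^2\quad\text{for all }x, \tag{1.2}$$

where $\rho\in(0,1]$ is known. Then (1.1) has a unique solution $x^*$. For an accuracy $\varepsilon\in(0,1]$ we put

$$\ell=\log_2\log_2\frac4{\rho\varepsilon}.$$

Smoothing Newton methods for the SOCCP were developed in [3, 6, 8]. Sagara [15] used the Fischer-Burmeister function with a smoothing parameter controlled from outside. Global convergence is obtained there under the uniform Cartesian P-property and a growth condition from [12]. A quadratic rate is obtained for monotone problems with nonsingular limiting Jacobians. Such a rate holds in a region that depends on the data, and it gives no bound on the work needed to reach that region. Yet the experiments of [15], on five cones, report the same number of iterations for every tested $n$. This raises the question whether the *total* number of Newton systems can be bounded in terms of $m$ and $\ell$ alone, polynomially in $\ell$.

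The known global bounds are of other kinds.

- Dai, Diao, Liu and Zhang [4] proved a polynomial bound for a smoothing Newton method on convex cone programs.
- Interior-point methods for nonmonotone Cartesian problems [9] need a number of steps linear in $\log(1/\varepsilon)$ and polynomial in the handicap of $M$, which can grow like a power of $1/\rho$. On the orthant, Ma, Végh and Vladu [10] recently reduced the latter dependence to a square root.
- Algebraic methods for few quadratic conditions [7] cost $n^{O(m)}$ operations.
- Ye [19] obtained a doubly logarithmic bound for minimizing a quadratic function on one ball. A related bisection-Newton method for a single cone is given in [20].

We answer the question affirmatively, with three results.

1. Suppose that the first components of the blocks of $x$ and $y$, at a suitably smoothed solution, are known to relative accuracy $\delta_m$. This number depends on $m$ only. Then, for a suitable order of correcting them, $2m\ell+O(m\log 2m)$ linear systems give $x^*$ to accuracy $\varepsilon$ (Corollary 5.1).
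2. With no such information, $(2m)^{O(m)}\ell^{2m}$ linear systems suffice (Theorem 5.2).
3. For integer Cartesian $P_0$ problems with a unique solution, the truth or falsity of a linear inequality in $x^*$ has a certificate of polynomial length. It is checked in polynomial time with an oracle for the sign of an arithmetic circuit, called PosSLP [1] (Theorem 5.3). Here $m$ is not fixed.

Tarasov and Vyalyi [17] asked whether certificates of the third kind exist for semidefinite programs. We obtain them for a nonconvex class, but we do not settle their question. General real-algebraic results give only membership in the counting hierarchy [11].

Our method treats the $2m$ scalars as further outside parameters and releases them in stages. The main point is that some free scalars can always be frozen at rough values while the solution of the frozen system stays in the region of quadratic convergence. The proof uses a cycle inequality of Rump [13, 14]. The idea of building a weighted norm for Newton's method from that inequality is due to [10]. Here the weights act both linearly and quadratically, and a maximal choice of them identifies the scalars to freeze. Counting stages in place of short steps is in the spirit of Vavasis and Ye [18].

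All operation counts refer to exact arithmetic. The second bound is exponential in $m$, so it is of interest for few cones of large dimension.

Section 2 collects the tools. Section 3 introduces the frozen systems, and Section 4 proves the freezing step. Section 5 contains the algorithms and the main theorems.

Norms are Euclidean or the induced operator norms, and $\mathrm{Id}$ is the identity matrix. The letter $C$ denotes a computable absolute constant that may change from line to line.

## 2. Some Preliminaries

### 2.1 The smoothed Fischer-Burmeister function

On one block, the Jordan product is $(s,w)\cdot(s',w')=(ss'+\langle w,w'\rangle,\ sw'+s'w)$, with unit $e=(1,0)$. For $t>0$ let

$$\phi_t(x,y)=x+y-(x^2+y^2+2t^2e)^{1/2}.$$

By [6], $\phi_t(x,y)$ vanishes exactly when $x$ and $y$ are interior to the cone and $x\cdot y=t^2e$. The smoothed form of (1.1) is

$$\phi_t(x^i,y^i)=0\quad(i=1,\dots,m),\qquad y=Mx+q. \tag{2.1}$$

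### 2.2 Cycles of block matrices

Let $T=(T_{ik})$ be a block matrix with the same index set for block rows and block columns. A *cycle* is a list of distinct indices $i_1,\dots,i_h$ with $h\ge1$. Its *mean* is $(\prod_l\|T_{i_{l+1}i_l}\|)^{1/h}$, where $i_{h+1}=i_1$.

**Lemma 2.1** (Rump [13, 14]; see also [10, Theorem 2.10]) *Let $A$ be a real square matrix. Suppose that the componentwise equation $|As|=\lambda|s|$ has no solution with $s\neq0$ and $\lambda>1$. Then every cycle of $A$ has mean at most $3+2\sqrt2<6$.*

**Lemma 2.2** *Let $T$ have at most $m$ block indices, and let $\Gamma\ge\max\{1,\|T\|\}$. Suppose that for every $w\ne0$ there is an index $i$ with $w^i\ne0$ and $\|(Tw)^i\|\le\|w^i\|$. Then there are numbers $\lambda_i\in[1,\Gamma^m]$ with $\|T_{ik}\|\lambda_k\le6\lambda_i$ for all $i,k$.*

Proof. Take a cycle of nonzero mean. Choose unit vectors $f_i,g_i$, for $i$ on the cycle, such that $g_i^TT_{ik}f_k=\|T_{ik}\|$ on each of its arcs. Put $A_{ik}=g_i^TT_{ik}f_k$. If $|As|=\lambda|s|$ with $s\ne0$, apply the hypothesis to $w^k=s_kf_k$, extended by zero. It gives $\lambda\le1$. By Lemma 2.1, the cycle has mean less than $6$.

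Give the arc $k\to i$ the weight $\|T_{ik}\|/6$. Let $\lambda_i$ be the largest product of weights along a walk ending at $i$, the empty walk included. The maximum is attained on a walk without cycles, and these numbers have the required properties. q.e.d.

## 3. An extended system and its properties

### 3.1 Two scalars for each cone

Fix $t\in(0,1]$. Write $x^i=(\tau_i,\bar x^i)$ and $y^i=(\eta_i,\bar y^i)$, where $y=Mx+q$. We add one unknown $\sigma_i$ for each cone and put

$$z=(\tau_1,\sigma_1,\dots,\tau_m,\sigma_m),\qquad v=(z,\bar x),\qquad v^i=(\tau_i,\sigma_i,\bar x^i).$$

On $\mathcal D=\{v:z>0\}$, let $a^i=\bar x^i/\tau_i$ and define $G^i=(F_{2i-1},F_{2i},E^i)$ by

$$
\begin{aligned}
F_{2i-1}&=\eta_i-\frac{\sigma_i}2(1+\|a^i\|^2)-\frac{t^2}{2\tau_i},\\
F_{2i}&=\frac{\tau_i}2(1-\|a^i\|^2)-\frac{t^2}{2\sigma_i},\\
E^i&=\bar y^i+\sigma_ia^i .
\end{aligned}\tag{3.1}
$$

The letter $\Lambda$ always denotes a number with $\Lambda\ge\max\{2m,1/\rho,1/t\}$. We call $v$ *$\Lambda$-bounded* if $\|x\|\le\Lambda$ and every $z_j$ lies in $[1/\Lambda,\Lambda]$. These points form a convex set, on which $G$ is Lipschitz with constant $\Lambda^C$.

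**Lemma 3.1** *Let $\Delta$ denote the difference of the values at $v,v'\in\mathcal D$. Then, with the block index omitted on the right of the definition of $D_i$,*

$$\langle\Delta v^i,\Delta G^i\rangle=\langle\Delta x^i,\Delta y^i\rangle+D_i, \tag{3.2}$$

$$D_i=\frac{\tau\sigma'+\tau'\sigma}2\|\Delta a\|^2+\frac{t^2}2\left(\frac{(\Delta\tau)^2}{\tau\tau'}+\frac{(\Delta\sigma)^2}{\sigma\sigma'}\right).$$

*This remains true if the two points are taken with different vectors $q$. If $q$ is the same and both points are $\Lambda$-bounded, then*

$$\max_i\,\langle\Delta v^i,\Delta G^i\rangle\ge\Lambda^{-C}\|\Delta v\|^2. \tag{3.3}$$

Proof. The terms containing $y$ give $\langle\Delta x^i,\Delta y^i\rangle$. Those containing $t$ give the second part of $D_i$. The terms $\pm\frac12\Delta\tau\Delta\sigma$ cancel. What remains is

$$\langle\Delta(\tau a),\Delta(\sigma a)\rangle-\tfrac12\Delta\tau\,\Delta(\sigma\|a\|^2)-\tfrac12\Delta\sigma\,\Delta(\tau\|a\|^2),$$

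which expands to the first part of $D_i$.

For $\Lambda$-bounded points, $\Delta\bar x=\tau\Delta a+a'\Delta\tau$ gives $D_i\ge\Lambda^{-C}\|\Delta v^i\|^2$. By (1.2), the maximum in (3.3) is at least $\rho\|\Delta x\|^2$. The block with the largest $\|\Delta v^i\|$ shows that it is also at least $\Lambda^{-C}\|\Delta v\|^2-\|\Delta x\|^2$. Adding $\rho$ times the second bound to the first proves (3.3). q.e.d.

### 3.2 Frozen systems

For $I\subseteq\{1,\dots,2m\}$ and a positive vector $c\in R^{2m}$, consider the system

$$z_j=c_j\quad(j\notin I),\qquad G_I(v):=(F_I(v),E(v))=0,\qquad v\in\mathcal D. \tag{3.4}$$

The coordinates of $z$ in $I$ are *free* and the others are *frozen*. For $I=\emptyset$ the system is linear in $\bar x$.

For two $\Lambda$-bounded points with the same frozen coordinates, (3.3) gives

$$\|v-v'\|\le\Lambda^C\|G_I(v)-G_I(v')\|. \tag{3.5}$$

Hence (3.4) has at most one solution. Also, the Jacobian of $G_I$ with respect to $(z_I,\bar x)$ is nonsingular throughout $\mathcal D$.

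**Lemma 3.2** *System (3.4) has a unique solution $v(I,c)$. If $c_j\in[1/\Lambda,\Lambda]$ for all $j\notin I$, then $v(I,c)$ is $\Lambda^C$-bounded.*

Proof. Define $v^0$ by giving the frozen coordinates their values and putting $\bar x=0$, $\tau_i=1$ for free $\tau_i$, and $\sigma_i=t^2/\tau_i$ for free $\sigma_i$. Let $y^0$ have blocks $(\sigma_i/2+t^2/(2\tau_i),0)$. Then $v^0$ solves (3.4) for the vector $q^0=y^0-Mx^0$, and $\|q^0\|\le\Lambda^C$.

Let $v$ solve (3.4) for some $q'$ on the segment $[q^0,q]$. For the pair $v,v^0$ the left side of (3.2) vanishes in every block. Thus $\langle\Delta x^i,\Delta y^i\rangle\le0$ for all $i$, and (1.2) gives $\|\Delta x\|\le\|q'-q^0\|/\rho$. So $\|x\|,\|y\|\le\Lambda^C$.

If $\tau_i$ is free, then $F_{2i-1}=0$ gives $\tau_i\ge t^2/(2\eta_i)$. If $\sigma_i$ is free, then $F_{2i}=0$ gives $\|a^i\|<1$ and

$$t^2/\tau_i\le\sigma_i=t^2/\tau_i+\sigma_i\|a^i\|^2\le t^2/\tau_i+\|\bar y^i\|.$$

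Therefore $v$ is $\Lambda^C$-bounded, and the set of those $q'\in[q^0,q]$ that admit a solution is closed. It is open in the segment by the implicit function theorem, so it contains $q$. q.e.d.

**Lemma 3.3** *If all coordinates are free, the solution of (3.4) has $\sigma_i=\eta_i$, and its $x$-part $x(t)$ solves (2.1). Problem (1.1) has a unique solution $x^*$, and $\|x(t)-x^*\|\le t/\sqrt\rho$.*

Proof. The equation $F_{2i}=0$ reads $\tau_i\sigma_i(1-\|a^i\|^2)=t^2$. Then $F_{2i-1}=0$ gives $\eta_i=\sigma_i$. So $x^i=\tau_i(1,a^i)$ and $y^i=\sigma_i(1,-a^i)$ are interior points with Jordan product $t^2e$.

Vectors of a second-order cone have nonnegative inner products. Hence (1.2) gives $\rho\|x(t)-x(t')\|^2\le t^2+t'^2$. So $x(t')$ converges to a solution $x^*$ of (1.1) as $t'\downarrow0$, and the estimate follows. The same inequality, applied to two solutions of (1.1), gives uniqueness. q.e.d.

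## 4. Choice of the outside parameters

In this section $I\ne\emptyset$, and $\hat v=v(I,c)$ is $\Lambda$-bounded. Hats denote values at $\hat v$. We consider only points $v$ with the same frozen coordinates as $\hat v$.

### 4.1 A normal form

In each block we use the coordinates $p=(u,\xi)$ and the transformed equations $\Theta$ given by

$$u=\left(\frac\tau{\hat\tau}-1,\ \frac\sigma{\hat\sigma}-1\right),\qquad \xi=\frac{\bar x-\tau\hat a}{\hat\tau},\qquad
\Theta^i=\left(\frac{F_{2i-1}+\langle\hat a,E^i\rangle}{\hat\sigma},\ \frac{F_{2i}}{\hat\tau},\ \frac{E^i}{\hat\sigma}\right).$$

For a frozen coordinate, the component of $u$ is zero and the corresponding component of $\Theta$ is deleted. The maps $v-\hat v\mapsto p$ and $G_I\mapsto\Theta$ are linear and invertible. They and their inverses have norm at most $\Lambda^C$. Put $\theta_i=t^2/(2\hat\tau_i\hat\sigma_i)$, and let $J$ be the Jacobian of $\Theta$ at $p=0$.

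**Lemma 4.1** *We have $\Theta(p)=Jp-R(p)$, where the components of $R^i$ are, subject to the same deletions,*

$$\frac{(1+u_2)\|\xi\|^2}{2(1+u_1)^2}+\frac{\theta u_1^2}{1+u_1},\qquad
\frac{\|\xi\|^2}{2(1+u_1)}+\frac{\theta u_2^2}{1+u_2},\qquad
\frac{u_1-u_2}{1+u_1}\,\xi. \tag{4.1}$$

*For every $p\neq0$ there is a block $i$ with*

$$\langle p^i,(Jp)^i\rangle\ge\|\xi^i\|^2+\theta_i\|u^i\|^2>0. \tag{4.2}$$

*Moreover, $J^{-1}$ has positive principal minors, norm at most $\Lambda^C$, and diagonal entries at least $\Lambda^{-C}$.*

Proof. Up to affine functions of $v$, the three numerators in $\Theta^i$ are

$$-\frac\sigma2\|a-\hat a\|^2-\frac{t^2}{2\tau},\qquad-\frac\tau2\|a-\hat a\|^2-\frac{t^2}{2\sigma},\qquad\sigma(a-\hat a).$$

Substituting $a-\hat a=\xi/(1+u_1)$ and removing the affine parts gives (4.1).

For the pair $v,\hat v$, the definitions give $\hat\tau_i\hat\sigma_i\langle p^i,\Theta^i\rangle=\langle\Delta v^i,\Delta G^i\rangle$. Comparing second-order terms in (3.2), we obtain

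$$\langle p^i,(Jp)^i\rangle=\frac{\langle\Delta x^i,(M\Delta x)^i\rangle}{\hat\tau_i\hat\sigma_i}+\|\xi^i\|^2+\theta_i\|u^i\|^2 .$$

If $\Delta x\ne0$, take $i$ from (1.2). Otherwise take any $i$ with $p^i\ne0$. This proves (4.2). In particular $J$ reverses the sign of no nonzero vector, so $J$ and $J^{-1}$ are P-matrices.

In the same way, (3.3) gives $\max_i\langle p^i,(Jp)^i\rangle\ge\Lambda^{-C}\|p\|^2$, which bounds $\|J^{-1}\|$. When $p$ is the $j$th column of $J^{-1}$, this maximum equals $(J^{-1})_{jj}$, while $\|p\|\ge1/\|J\|\ge\Lambda^{-C}$. q.e.d.

### 4.2 Weights

Call a block *active* if it contains a free coordinate of $z$. In an inactive block, $R^i=0$ and the equation $E^i=0$ is linear. Let $V_I$ be the affine space defined by these linear equations and by the frozen values. A Newton step for $G_I$ from a point of $V_I$ stays in $V_I$.

Choose a weight $r_i>0$ for each active block. We parametrize $V_I$ by $w=(w^i)$, with $i$ active and $w^i=(\varphi^i,\chi^i)$, through

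$$(Jp)^i=(r_i^2\varphi^i,\ r_i\chi^i)\quad(i\text{ active}),\qquad(Jp)^i=0\quad(i\text{ inactive}).$$

Here $\varphi$ has one component for each $j\in I$. Define a linear map $T(r)$ by

$$(T(r)w)^i=(u^i,\alpha^i,\beta^i):=\big(u^i,\ \xi^i/r_i,\ \sqrt{\theta_i}\,u^i/r_i\big)\qquad(i\text{ active}).$$

Divide the first two expressions in (4.1) by $r_i^2$ and the third by $r_i$. The equation $G_I=0$ on $V_I$ then becomes

$$\Psi(w):=w-\mathcal N(T(r)w)=0, \tag{4.3}$$

where $\mathcal N$ acts on each block, with the usual deletions, by

$$(u,\alpha,\beta)\mapsto\left(\frac{(1+u_2)\|\alpha\|^2}{2(1+u_1)^2}+\frac{\beta_1^2}{1+u_1},\ \ \frac{\|\alpha\|^2}{2(1+u_1)}+\frac{\beta_2^2}{1+u_2},\ \ \frac{u_1-u_2}{1+u_1}\,\alpha\right).$$

This map contains neither the data nor the weights. It satisfies $\mathcal N(0)=0$ and $\mathcal N'(0)=0$. Since it acts blockwise, $\|\mathcal N''\|\le C_0$ on the ball of radius $1/2$, for an absolute integer $C_0\ge1$.

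Inequality (4.2) cannot hold in a block with $(Jp)^i=0$. Hence, for every $w\neq0$, some active block satisfies

$$\langle u^i,\varphi^i\rangle+\langle\alpha^i,\chi^i\rangle\ge\|\alpha^i\|^2+\|\beta^i\|^2>0. \tag{4.4}$$

Let $W\varphi=(\varphi,0)$, let $U(u,\alpha,\beta)=u_I$, and put $B(r)=UT(r)W$. Thus $B(r)$ is a principal submatrix of $J^{-1}$ in which the columns of block $i$ are multiplied by $r_i^2$. Its principal minors are positive, and

$$\det(\mathrm{Id}+B(r))=1+\sum_{\emptyset\ne Q\subseteq I}\det B(r)_{QQ}. \tag{4.5}$$

The next lemma shows that $T(r)$ can have a large cycle only if one of these minors is large. Put $\kappa=(7m)^{2m+2}$.

**Lemma 4.2** *If $\det(\mathrm{Id}+B(r))\le2$, then every cycle of $T(r)$ has mean less than $\kappa$.*

Proof. Write $T$ and $B$ for $T(r)$ and $B(r)$. The map $w\mapsto w'=(\mathrm{Id}+WUT)w$ replaces $\varphi$ by $\varphi+u_I$. Its determinant is $\det(\mathrm{Id}+B)>0$, so we may define $\tilde T=T(\mathrm{Id}+WUT)^{-1}$.

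Adding $\|u^i\|^2$ to both sides of (4.4), we find for each $w'\ne0$ a block with

$$\langle u^i,\varphi'^i\rangle+\langle\alpha^i,\chi^i\rangle\ge\|(\tilde Tw')^i\|^2>0 .$$

By the Cauchy-Schwarz inequality, $0<\|(\tilde Tw')^i\|\le\|w'^i\|$. So Lemma 2.2 applies to $\tilde T$.

Use its numbers $\lambda_i$ to multiply the $(i,k)$ blocks of $T$ and $\tilde T$ by $\lambda_k/\lambda_i$. This scaling commutes with $U$ and $W$, and it preserves cycle means and the determinants above. We may therefore assume that $\|\tilde T\|\le6m$.

From $(\mathrm{Id}+WUT)^{-1}=\mathrm{Id}-WU\tilde T$ we obtain

$$T=\tilde T+\tilde TW(\mathrm{Id}-U\tilde TW)^{-1}U\tilde T,\qquad\det(\mathrm{Id}-U\tilde TW)=\frac1{\det(\mathrm{Id}+B)}\ge\frac12 .$$

The matrix $\mathrm{Id}-U\tilde TW$ has order at most $2m$ and norm at most $7m$. Its inverse therefore has norm at most $2(7m)^{2m-1}$. Hence $\|T\|\le6m+2(6m)^2(7m)^{2m-1}<\kappa$. q.e.d.

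**Proposition 4.1** *There are weights $r_i\in[\Lambda^{-Cm},\Lambda^{Cm}]$ and a nonempty set $Q\subseteq I$ such that*

$$\|T(r)\|\le m\kappa,\qquad\det B(r)_{QQ}\ge4^{-m}.$$

Proof. The block $T_{ik}(r)$ consists of four parts. They arise from the corresponding parts of $T(\mathbf 1)$, the map with all weights equal to one, by the following factors.

| | from $\varphi^k$ | from $\chi^k$ |
|---|---|---|
| to $u^i$ | $r_k^2$ | $r_k$ |
| to $(\alpha^i,\beta^i)$ | $r_k^2/r_i$ | $r_k/r_i$ |

Let $\Gamma=\Lambda^C\ge\|T(\mathbf 1)\|$. By (4.4) with $\varphi=0$, Lemma 2.2 applies to the part $\chi\mapsto(\alpha,\beta)$ of $T(\mathbf 1)$. With the resulting $\lambda$, put $r^0=\Gamma^{-2m-1}\lambda$. The lower right part of $T_{ik}(r^0)$ has norm at most $6$, and each of the other parts has norm at most $1$. So $r^0$ lies in the closed set

$$\mathcal R=\{r\ge r^0:\ \|T_{ik}(r)\|\le\kappa\text{ for all }i,k\}.$$

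For $r\in\mathcal R$, a diagonal entry of $B(r)$ in block $i$ is at least $\Lambda^{-C}r_i^2$ and at most $\kappa$. Hence $r_i\le\Lambda^{Cm}$, and $\mathcal R$ is compact. Choose $r\in\mathcal R$ maximizing $\sum_ir_i$.

Increasing $r_k$ can increase $\|T_{il}(r)\|$ only for $l=k$. By maximality, every $k$ therefore has an index $i$ with $\|T_{ik}(r)\|=\kappa$. Following these arcs, we reach a cycle of mean $\kappa$. Lemma 4.2 now gives $\det(\mathrm{Id}+B(r))>2$. The sum in (4.5) has fewer than $4^m$ terms, and one of them provides $Q$. q.e.d.

### 4.3 The freezing step

**Proposition 4.2** *There is a number $K=(2m)^{O(m^2)}$, depending only on $m$, with the following property. Let $Q$ be as in Proposition 4.1. Suppose that $|c_j/\hat z_j-1|\le\delta\le1/K$ for all $j\in Q$, and put $v'=v(I\setminus Q,c)$. Then:*

(a) *$|z'_j/\hat z_j-1|\le K\delta$ for all $j$.*

(b) *Start Newton's method for $G_I$, with full steps, at any point of $V_I$ within distance $\Lambda^{-Cm}$ of $v'$. Its iterates stay in $\mathcal D$ and satisfy $\|v^{(k)}-\hat v\|\le\Lambda^{Cm}2^{-2^k}$.*

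Proof. Use the weights of Proposition 4.1, and put

$$\kappa_1=m\kappa,\qquad\kappa_2=3\cdot4^m\kappa_1^{2m},\qquad\gamma=C_0\kappa_1^2,\qquad K=16m\kappa_2^2\gamma .$$

On the ball $\|w\|\le1/(2\gamma)$ we have $\|Tw\|\le1/2$. So the corresponding points lie in $\mathcal D$, and on this ball $\|\Psi''\|\le\gamma$ and $\|\Psi'-\mathrm{Id}\|\le1/2$. A Newton step for (4.3) therefore satisfies

$$\|w^+\|\le\gamma\|w\|^2. \tag{4.6}$$

Let $Lw$ be the vector obtained from $w$ by replacing $\varphi_Q$ with the components $u_Q$ of $Tw$. Proposition 4.1 gives $\|(B_{QQ})^{-1}\|\le4^m\kappa_1^{2m-1}$. Solving for $\varphi_Q$ shows that $\|L^{-1}\|\le\kappa_2$.

Let $\Pi$ set the components $\varphi_Q$ to zero. Let $b$ have the entries $c_j/\hat z_j-1$ in those positions and zeros elsewhere. System (3.4) for $I\setminus Q$ is then

$$w=L^{-1}\big(b+\Pi\mathcal N(Tw)\big).$$

Consider the ball of radius $\varrho=4m\kappa_2\delta\le1/(4\kappa_2\gamma)$. The right side has Lipschitz constant at most $\kappa_2\gamma\varrho\le1/4$ on this ball, and its value at $0$ has norm at most $\varrho/2$. So it has a fixed point $w'$ in the ball. By uniqueness, $w'$ represents $v'$. Now $\|Tw'\|\le\kappa_1\varrho\le K\delta$, which proves (a).

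We have $\|w'\|\le1/(4\gamma)$ and $\gamma\le\Lambda^{Cm}$. The map $v-\hat v\mapsto w$ and its inverse have norm at most $\Lambda^{Cm}$. Thus, for a suitable constant, the starting point in (b) has $\|w\|\le1/(2\gamma)$. Newton's method is invariant under affine changes of the unknowns and linear changes of the equations, so (4.6) proves (b). q.e.d.

## 5. Algorithms and their Properties

Put

$$\delta_m=(4K)^{-2m}=2^{-O(m^3\log 2m)}.$$

A *chain* for $I$ is a sequence $\emptyset=I_0\subsetneq I_1\subsetneq\cdots\subsetneq I_s=I$. A set with $k\ge1$ elements has at most $k^k$ chains.

### 5.1 Algorithm with approximate values

**Algorithm 5.1** The input is a positive vector $c$, a chain for $I$, and an integer $N$.

Step 0. Put $z=c$ and solve the linear system $E=0$ for $\bar x$.

Step 1. For $h=1,\dots,s$, take $N$ full Newton steps for $G_{I_h}=0$ in the unknowns $(z_{I_h},\bar x)$, starting from the current point. Report failure if an iterate leaves $\mathcal D$.

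Step 2. Return the current point $v$.

The algorithm solves at most $1+|I|N$ linear systems, each of order at most $n+m$. It does not use the weights of Section 4.

**Theorem 5.1** *Assume (1.2). Let $\hat v=v(I,c)$ be $\Lambda$-bounded, and suppose that $|c_j/\hat z_j-1|\le\delta_m$ for all $j\in I$. Then there is a chain for $I$ such that, whenever $2^N\ge Cm\log_2\Lambda$, Algorithm 5.1 returns a point with*

$$\|v-\hat v\|\le\Lambda^{Cm}2^{-2^N}.$$

Proof. We build the chain downward from $I$. Suppose that the current set $I'$ is nonempty, and that $c$ has relative error at most $\delta\le1/(4K)$ with respect to the $z$-part of $v(I',c)$. Remove the set $Q$ given by Proposition 4.2. By part (a), the relative error of $c$ with respect to the new solution is at most

$$\frac{\delta+K\delta}{1-K\delta}\le4K\delta .$$

There are at most $2m$ removals. By the choice of $\delta_m$, the construction continues until it reaches the empty set.

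By Lemma 3.2, all the points $v(I_h,c)$ are $\Lambda^C$-bounded. Step 0 computes $v(I_0,c)$ exactly. Suppose that stage $h-1$ ends close enough to $v(I_{h-1},c)$ for Proposition 4.2(b). Its last point lies in $V_{I_{h-1}}\subseteq V_{I_h}$, so stage $h$ ends within $\Lambda^{Cm}2^{-2^N}$ of $v(I_h,c)$. By the assumption on $N$, this is close enough for the next stage. q.e.d.

**Corollary 5.1** *Assume (1.2) and put $t=\rho\varepsilon/2$. Let $c$ approximate the first components of the blocks of $x(t)$ and $Mx(t)+q$ with relative error at most $\delta_m$. For a suitable chain, Algorithm 5.1 finds $x$ with $\|x-x^*\|\le\varepsilon$ by solving $2m\ell+O(m\log 2m)$ linear systems. A suitable vector $c$ and chain can be written down with $2m\ell+O(m^4\log2m)$ bits.*

Proof. Let all coordinates be free. By Lemma 3.2, Theorem 5.1 applies with $\Lambda=(2m/t)^C$ and $N=\ell+O(\log2m)$. Lemma 3.3 then gives the accuracy. Each $c_j$ can be taken as a floating-point number with $\ell+O(\log 2m)$ bits of exponent and $O(m^3\log2m)$ bits of mantissa. The chain needs $O(m\log 2m)$ bits. q.e.d.

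The output can be checked without knowing whether the input was suitable. Suppose that $v(I,c)$ is $\Lambda$-bounded. The *test with tolerance $\varepsilon'$* accepts $v$ if $v$ is $2\Lambda$-bounded and $(2\Lambda)^C\|G_I(v)\|\le\varepsilon'$, with the constant of (3.5). An accepted point is within $\varepsilon'$ of $v(I,c)$. Conversely, for $\varepsilon'\le1$, the point of Theorem 5.1 is accepted once $2^N\ge Cm\log_2(\Lambda/\varepsilon')$.

### 5.2 Algorithm without prior information

The following recursive procedure finds the approximate values by bisection. Its input is a set $I$, a number $\Lambda\ge4/\delta_m$ of the form $2^{2^b}$ with $b$ an integer, and frozen values in $[1/\Lambda,\Lambda]$.

Let $\Lambda_1=\Lambda^{C_1}$ be the bound of Lemma 3.2, and let $\Lambda_2=\Lambda^{C_2}$. The absolute constants $C_1$ and $C_2$ are powers of two, and $C_2$ is fixed in the proof below.

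**Algorithm 5.2**

Step 0. If $I=\emptyset$, solve the linear system (3.4) and return its solution.

Step 1. For each $j\in I$ separately, start from $[s_-,s_+]=[1/\Lambda_1,\Lambda_1]$ and repeat Steps 1.1–1.3 until $s_+\le(1+\delta_m/4)s_-$. Record the final $s_-$ as $c_j$.

Step 1.1. Let $s$ be the geometric mean of $s_-$ and $s_+$ if $s_+>2s_-$, and their arithmetic mean otherwise.

Step 1.2. Call the algorithm for $I\setminus\{j\}$ and $\Lambda_2$, with $z_j$ frozen at $s$.

Step 1.3. If $F_j>0$ at the returned point, put $s_+=s$. Otherwise put $s_-=s$.

Step 2. Run Algorithm 5.1 with $c$ and $N=\lceil\log_2(Cm\log_2\Lambda)\rceil$ for every chain for $I$. Return a point that passes the test with bound $\Lambda_1$ and tolerance $1/\Lambda$.

No square roots are needed in Step 1.1. As long as the ratio $s_+/s_-$ exceeds $2$, it has the form $2^{2^h}$, and these numbers are tabulated by repeated squaring.

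**Theorem 5.2** *Under (1.2), a point $x$ with $\|x-x^*\|\le\varepsilon$ can be computed deterministically by solving*

$$(2m)^{O(m)}\,\ell^{2m}$$

*linear systems of order at most $n+m$. The total number of arithmetic operations and comparisons is $(2m)^{O(m)}n^3\ell^{2m}$.*

Proof. We show by induction on $|I|$ that Algorithm 5.2 returns a point within $1/\Lambda$ of $\hat v=v(I,c)$. This is clear for $I=\emptyset$.

Let $v_s$ be the exact solution of the system in Step 1.2. It is $\Lambda^C$-bounded by Lemma 3.2. For the pair $v_s,\hat v$, all the coordinate products in $\langle\Delta v,\Delta G\rangle$ vanish except the one for $z_j$. If $s\ne\hat z_j$, then (3.3) gives

$$(s-\hat z_j)F_j(v_s)\ge\Lambda^{-C}(s-\hat z_j)^2 .$$

So whenever $|s/\hat z_j-1|>\delta_m/4$, the number $F_j(v_s)$ has the sign of $s-\hat z_j$ and absolute value at least $\Lambda^{-C}$. This constant does not depend on $C_2$. For large $C_2$, the induction hypothesis and the Lipschitz bound for $G$ show that Step 1.3 finds this sign.

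The inequalities $s_-\le(1+\delta_m/4)\hat z_j$ and $s_+\ge(1-\delta_m/4)\hat z_j$ are therefore preserved. At termination they give $|c_j/\hat z_j-1|\le\delta_m$. By Theorem 5.1 some chain passes the test in Step 2, and every accepted point has the required accuracy.

Now take $t=\rho\varepsilon/2$, let all coordinates be free, and use the least admissible $\Lambda$. Since $1/\Lambda\le t$, Lemma 3.3 gives $\|x-x^*\|\le\varepsilon$.

The recursion has depth $2m$, and $\log_2\log_2\Lambda$ grows by a constant at each level. Hence every bisection length and every $N$ is at most $\ell'=C(\ell+m^3\log2m)$. The number $\nu_k$ of linear systems in a call with $|I|=k$ satisfies

$$\nu_0=1,\qquad\nu_k\le k\ell'\nu_{k-1}+k^k(1+k\ell').$$

By induction, $\nu_k\le(3k\ell')^k$. For $k=2m$ this is the stated bound. Each system costs $O(n^3)$ operations, and the remaining work is within the same total. q.e.d.

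Since $\ell^{2m}\le(Cm)^{2m}2^\ell$, the operation count is also at most $(2m)^{O(m)}n^3\log(4/(\rho\varepsilon))$. In this form the exponents of $n$ and of the logarithm are independent of $m$.

### 5.3 Exact decisions

The matrix $M$ has the *Cartesian $P_0$-property* if every $x\ne0$ has a block with $x^i\neq0$ and $\langle x^i,(Mx)^i\rangle\ge0$.

PosSLP is the problem of deciding whether an integer, given by a straight-line program over $\{1,+,-,\times\}$, is positive. With a PosSLP oracle, polynomially many arithmetic operations and comparisons on rational inputs can be simulated in polynomial time [1].

We also use the following consequence of quantifier elimination [2, Theorem 14.16] and Cauchy's root bound.

**Fact.** *Let $A\subseteq R$ be defined by an existential formula in $k$ variables. Suppose that its polynomials have degree at most two and integer coefficients of at most $b$ bits. Then every nonzero boundary point of $A$ has absolute value at least $2^{-b2^{Ck}}$.*

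**Theorem 5.3** *Let the input consist of the block sizes and of integer $M$, $q$, $g\in Z^n\setminus\{0\}$ and $g_0\in Z$. Suppose it is promised that $M$ has the Cartesian $P_0$-property and that (1.1) has exactly one solution $x^*$. Then the problem of deciding whether $g^Tx^*\ge g_0$ lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. The promise holds whenever $M$ has the Cartesian P-property.*

Proof. Divide $M$ and $q$ by one integer so that both norms are at most $1/2$. This does not change $x^*$. Below, $k_1$ and $k_2$ are fixed polynomials in the input length.

Apply the Fact to the set $\{g^Tx^*-g_0\}$. For $\varepsilon=2^{-2^{k_1}}$, the number $g^Tx^*-g_0$ is either zero or larger than $4\varepsilon\|g\|_1$ in absolute value.

For $0<\mu\le1/2$, Lemma A.1 shows that $M+\mu\,\mathrm{Id}$ satisfies (1.2) with $\rho=(\mu/(2m))^{2m}$. Let $x_\mu$ be the solution for this matrix. By Lemma A.2, the set of $\mu\in(0,1/2]$ with $\|x_\mu-x^*\|\ge\varepsilon$ is empty or has a positive infimum. The Fact applies to this set. Hence $\|x_\mu-x^*\|<\varepsilon$ for $\mu=2^{-2^{k_2}}$.

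The numbers $\varepsilon$, $\mu$ and $\rho$ are computed with polynomially many operations, and $\ell$ is polynomial in the input length. Guess the vector $c$ and the chain of Corollary 5.1 for $M+\mu\,\mathrm{Id}$. The floating-point numbers $c_j$ are evaluated by repeated squaring. Run Algorithm 5.1, and discard the guess unless the output passes the test with tolerance $\varepsilon/2$.

Some guess survives, and every surviving guess gives $\|x-x^*\|\le2\varepsilon$. For such an $x$,

$$g^Tx^*\ge g_0\iff g^Tx\ge g_0-2\varepsilon\|g\|_1 .$$

So both answers have certificates of polynomial length that are checked with polynomially many operations. The last assertion follows from Lemma 3.3. q.e.d.

Appendix B gives a nonconvex application and shows what happens when uniqueness is not promised.

## Appendix

### A Regularization of Cartesian $P_0$ problems

Let $M$ have the Cartesian $P_0$-property, and let $\|M\|,\|q\|\le1/2$ and $0<\mu\le1/2$.

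**Lemma A.1** *The matrix $M+\mu\,\mathrm{Id}$ satisfies (1.2) with $\rho=(\mu/(2m))^{2m}$.*

Proof. Let $\|x\|=1$ and $\omega=\mu/(2m)$. Some block has norm at least $1/\sqrt m$. Hence one of the $m$ intervals $[\omega^{k+1}/\sqrt m,\ \omega^k/\sqrt m)$, $0\le k<m$, contains no block norm.

Obtain $\tilde x$ from $x$ by setting to zero the blocks whose norms lie below this interval. Then $\|x-\tilde x\|\le\omega^{k+1}$. The $P_0$-property, applied to $\tilde x$, gives an index $i$ with $\|x^i\|\ge\omega^k/\sqrt m$ and $\langle x^i,(M\tilde x)^i\rangle\ge0$. Therefore

$$\langle x^i,(Mx+\mu x)^i\rangle\ge\mu\|x^i\|^2-\omega^{k+1}\|x^i\|\ge\frac\mu2\|x^i\|^2\ge\omega^{2k+1}\ge\omega^{2m}.$$

q.e.d.

The next lemma is the analogue of a result of [5] for the orthant.

**Lemma A.2** *If (1.1) has exactly one solution $x^*$, then $x_\mu\to x^*$ as $\mu\downarrow0$.*

Proof. For $s\in[0,1]$, let $x(\mu,s)$ solve the problem with data $M+\mu\,\mathrm{Id}$ and $q-s\mu x^*$. It exists by Lemmas A.1 and 3.3, after rescaling the vector of data if necessary. By (1.2) it is Lipschitz in $s$. Also $x(\mu,0)=x_\mu$ and $x(\mu,1)=x^*$.

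Suppose that $\|x_\mu-x^*\|\ge d>0$ along a sequence $\mu\to0$. For each such $\mu$, some $x(\mu,s)$ has distance exactly $d$ from $x^*$. A limit point of these points is a second solution of (1.1), a contradiction. q.e.d.

### B The scope of Theorem 5.3

Let $[\,\cdot\,]_+$ denote projection onto a cone. A block with $y^i=x^i-h$ expresses $x^i=[h]_+$. The first component of $[(0,2b)]_+$ is $\|b\|$, so a single block evaluates a Euclidean norm.

**Example B.1** A discounted turn-based game with ellipsoidal uncertainty in its transition probabilities has the optimality equations

$$\pi_s=\max\{f_{s1},f_{s2}\}\ \text{ or }\ \min\{f_{s1},f_{s2}\},\qquad f_{sk}=b_{sk}+\lambda\big(p_{sk}^T\pi\pm\|A_{sk}\pi\|\big).$$

The data are rational, $b_{sk}\ge0$ and $0\le\lambda<1$. Each $p_{sk}+A_{sk}^Th$ with $\|h\|\le1$ is a probability vector. The value $\pi$ is nonnegative, so it solves the SOCCP with blocks

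$$w_{sk}=[(0,2A_{sk}\pi)]_+,\qquad d_s=[f_{s2}-f_{s1}]_+,\qquad\pi_s=[f_{s1}+d_s]_+\ \text{ or }\ [f_{s2}-d_s]_+ ,$$

where the norm in $f_{sk}$ is replaced by the first component of $w_{sk}$.

This problem has the Cartesian P-property. Indeed, drop the constants $b_{sk}$ and suppose that $\langle x^i,(Mx)^i\rangle\le0$ in every block. For a block $[h]_+$ this says $\|x^i-h/2\|\le\|h\|/2$. So the first component of $w_{sk}$ has absolute value at most $\|A_{sk}\pi\|$, and $|f_{sk}|\le\lambda\|\pi\|_\infty$. Also $d_s$ lies between $0$ and $f_{s2}-f_{s1}$. It follows that $|\pi_s|\le\lambda\|\pi\|_\infty$ for all $s$. Hence $\pi=0$, and then $x=0$.

Theorem 5.3 therefore applies to exact comparisons of the values of these games with rational numbers.

**Proposition B.1** *Deciding whether (1.1) has a solution is $\exists\mathbb R$-hard for integer matrices with the Cartesian $P_0$-property.*

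Proof. Real solvability of a system of integer quadratic equations is $\exists\mathbb R$-complete [16]. Write each variable as a difference of nonnegative variables, and each product in terms of squares. We may then assume that all variables $s_j$ are nonnegative and that each equation is linear or has the form $s_k=s_j^2$. The latter is equivalent to $\|(2s_j,s_k-1)\|=s_k+1$.

Use three groups of blocks, in this order.

1. Each $s_j$ is a one-dimensional block with $y^i=0$.
2. Each norm is evaluated by one projection block. Every equation then has the form $l(x)=0$ with $l$ affine.
3. Each equation receives two one-dimensional blocks, with $y^i=l(x)$ and $y^i=-l(x)$.

The resulting SOCCP is solvable exactly when the given system is. Its matrix is block lower triangular, and each diagonal block is $0$ or $\mathrm{Id}$. The first nonzero block of any $x\neq0$ verifies the Cartesian $P_0$-property. q.e.d.
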